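# THREE RATES FOR THE NEAREST NEIGHBORS ESTIMATION OF THE CONDITIONAL HAZARD FUNCTION WITH LOG-CONCAVE FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- We study the integrated squared error in estimating a bounded Hölder conditional hazard function, with exponent $\alpha\le1$ in a Hilbert-valued covariate. The covariate has any log-concave law with covariance eigenvalues of order $j^{-a}$, $a>1$. Its scores need not be independent. Among local averaging estimators with nonnegative weights computed from the covariates, with any semi-metric, the best rate is $(\log n)^{-\alpha a}$. The minimax rate is $(\log n)^{-\alpha(a+1)}$. The former is attained with the nearest neighbors of a noisy copy of the target curve, and the latter by iterating this smoother on residuals. For Gaussian covariates, the best rate among those weights that decrease with the Hilbert distance, as the usual $k$-NN and kernel weights do, is only $(\log n)^{-\alpha(a-1)}$. The main tool is a dimension-free inequality for the logarithm of the Gaussian denoising operator of a log-concave law.

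**Key-Words:**

- *functional data; conditional hazard function; k-NN estimator; minimax rate; log-concave measure; hubness.*

**AMS Subject Classification:**

- 62G05, 62G20, 62R10, 60E15.

## 1. INTRODUCTION

The conditional hazard function describes how an instantaneous risk depends on a covariate, which in many applications is a curve. Its kernel estimation in the functional framework of Ferraty and Vieu ([12]) began with Ferraty *et al.* ([11]). Following the regression study of Burba *et al.* ([7]), Attouch and Belabed ([3]) replaced the bandwidth by the distance to the $k$-th nearest neighbor. Their bias bound is $\varphi_x^{-1}(k/n)^\alpha$, where $\varphi_x$ is the small ball probability. They select the semi-metric from the regularity of the curves, and their experiments favor the $k$-NN method on heterogeneous data. This raises a basic question: how much can be gained by choosing the neighbors well?

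Small ball rates for kernel estimators are analyzed in Chowdhury and Chaudhuri ([9]). Such rates are optimal at one fixed curve (Mas ([19])), and Meister ([20]) obtains integrated lower bounds for least favorable laws of the covariate. Chagny and Roche ([8]) state pointwise and integrated lower bounds for the conditional distribution function. Our results show that, for the laws considered here, the small ball rate is not a lower bound for the integrated risk.

The closest results concern the learning of Lipschitz maps. Adcock *et al.* ([2]) treat Gaussian inputs through Hermite expansions, and Liu ([18]) gives sharp minimax rates under product measures. Bizeul and Klartag ([4]) consider log-concave laws on $\mathbb R^d$ with a sample size subexponential in $d$. Their estimators are minimax provided that polynomials approximate Lipschitz functions as well as in the Gaussian case.

We consider a log-concave covariate with eigenvalues of order $j^{-a}$ and a bounded Hölder hazard function. We obtain the following exact orders for the best worst-case integrated squared error.

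| Estimators | Law of the covariate | Rate | Brownian motion, $\alpha=1$ |
|---|---|---|---|
| Weights decreasing with the Hilbert distance | Gaussian | $(\log n)^{-\alpha(a-1)}$ | $(\log n)^{-1}$ |
| All nonnegative weights | log-concave | $(\log n)^{-\alpha a}$ | $(\log n)^{-2}$ |
| All estimators | log-concave | $(\log n)^{-\alpha(a+1)}$ | $(\log n)^{-3}$ |

In the first two rows the weights have sum at most one and do not depend on the responses. We do not claim the third rate as new for Gaussian or independent scores. To our knowledge, the exact rate of local averaging is new even for Brownian motion, and so is the minimax rate for general log-concave laws. Our estimators use the law of the covariate through one bandwidth only.

The first gap arises because the neighbors of a typical Gaussian curve are atypical: they have too little energy in a certain band of frequencies. This is a form of hubness (Radovanović *et al.* ([23])). Its effect on consistency is studied by Györfi *et al.* ([13]). We remove it by moving the center of the ball at random. The second gap is the cost of nonnegative weights. To close it without an orthogonal expansion, we prove an operator strengthening of an inequality of Klartag and Putterman ([16]).

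Section 2 defines the estimators, Section 3 states the results and Section 4 gives applications. The general tools are in Section 5, and the remaining proofs are in the Appendix.

## 2. MODELS AND ESTIMATORS

Let $(X_i,Y_i)_{1\le i\le n}$ and $(X,Y)$ be i.i.d. pairs in $\mathcal E\times\mathbb R^+$, where $\mathcal E$ is a separable Hilbert space and $n\ge8$. Let $\mu$ be the law of $X$, let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$, and put $\varphi_x(r)=\mathbb P(\|X-x\|\le r)$.

Fix $\alpha,\beta\in(0,1]$ and $B,L>0$. The model $\mathcal H$ consists of the conditional laws such that, on $[0,2]$, we have $F^x(y)=1-\exp(-\int_0^yh^x)$ with

$$0\le h^x(y)\le B,\qquad |h^x(y)-h^{x'}(y')|\le L\big(\|x-x'\|^\alpha+|y-y'|^\beta\big).$$

The conditional density is $f^x=h^x(1-F^x)$. The risk is

$$\mathcal R_n(\widehat h)=\sup_{\mathcal H}\ \mathbb E\iint_{\mathcal E\times[0,1]}\big(\widehat h^x(y)-h^x(y)\big)^2\,\mu(dx)\,dy .$$

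Let $R$ be a distribution function with a bounded density $R'$ supported in $[-1,1]$, and let $0<g\le1/4$. For each $y$, we apply a regression procedure to the two responses

$$T_i=g^{-1}R'\big((y-Y_i)/g\big)\qquad\text{and}\qquad T_i=R\big((y-Y_i)/g\big).\tag{2.1}$$

Both lie in $[0,b]$, where $b=\sup R'/g$. Calling the results $\widehat f^x(y)$ and $\widehat F^x(y)$, we set

$$\widehat h^x(y)=\frac{\widehat f^x(y)}{\max\{1-\widehat F^x(y),\,s_0\}},\tag{2.2}$$

with a fixed $s_0\in(0,e^{-B}]$. Our lower bounds also hold for $s_0=0$, which is the form used in [3]. We use the convention $0/0=0$.

**Local averaging.** We call (2.2) a *local averaging estimator* if the regression procedure is

$$\widehat m(x)=\sum_{i=1}^nW_i(x)T_i,\qquad W_i(x)\ge0,\qquad\sum_{i=1}^nW_i(x)\le1,$$

where the weights are measurable functions of $x,X_1,\dots,X_n$. This allows any nonnegative kernel, and any semi-metric and local bandwidth computed from the curves.

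We call it *radial* if, moreover, $W_i(x)\ge W_j(x)$ whenever $\|X_i-x\|<\|X_j-x\|$. With the Hilbert distance and a nonincreasing kernel, such as the quadratic one, both estimators compared in [3] are radial. We write $\widehat h_1$ for the estimator with equal weights on the $\lceil\sqrt n\rceil$ nearest neighbors, ties being broken by index.

**Off-center neighbors.** Choose $r>0$ and put $\sigma=10r/\sqrt{\log n}$. Let $(e_j)$ be an orthonormal basis. Let $\xi(z)=\sum_j\xi_j\langle z,e_j\rangle$, with independent standard normal $\xi_j$, and let $U$ be an independent uniform variable on $(0,1)$. Define

$$I(x)=\big\{i:\ \|X_i-x\|^2\le2\sigma\,\xi(X_i-x)+2\sigma^2\log(1/U)\big\},\qquad W_i(x)=\mathbb E_{\xi,U}\,\frac{\mathbb 1_{\{i\in I(x)\}}}{\operatorname{card}I(x)}.\tag{2.3}$$

These weights depend only on $\sigma$ and the inner products $\langle X_i-x,X_j-x\rangle$. They define a local averaging estimator $\widehat h_2$.

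In finite dimension, and apart from the term in $U$, the set $I(x)$ contains the observations that are closer to $x+\sigma\xi$ than $x$ itself is. The construction borrows from averaged shifted histograms (Scott ([25])) and slice sampling (Neal ([21])).

**Iterated off-center neighbors.** Let $G$ be the union of the closed balls of radius $r$ around the first $n_0=\lceil n^{1/50}\rceil$ curves. From the other observations form $N=\lfloor\sqrt{n/2}\rfloor$ disjoint batches of size $N$. Let $W_i^{(j)}$ be the weights (2.3) computed within batch $j$. Starting from $u_1=0$, set

$$m_j=\min\{b,\max(u_j,0)\},\qquad u_{j+1}(x)=u_j(x)+\sum_{i\in\text{batch }j}W_i^{(j)}(x)\,\mathbb 1_G(X_i)\big(T_i-m_j(X_i)\big).\tag{2.4}$$

The procedure $\widehat m=N^{-1}\sum_{j\le N}m_j$ defines $\widehat h_3$. Smoothing residuals is the twicing of Tukey ([26]). The clipped iteration and its analysis are adapted from Kakade *et al.* ([14]).

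## 3. ASYMPTOTIC PROPERTIES

### 3.1. The three rates

We use the following hypotheses.

**(H1)** Every finite-dimensional projection of $X$ has a log-concave law, that is, a log-concave density on some affine subspace.

**(H2)** $\mathbb E\|X\|^2<\infty$, and the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of the covariance operator satisfy $\lambda_j\asymp j^{-a}$ for some $a>1$.

Here $\asymp$ means that the ratio stays between two positive constants. The letters $c,C$ denote positive constants that do not depend on $n$ or on the estimator.

**Theorem 3.1.** *Assume (H1) and (H2). As $n\to\infty$,*

$$\inf_{\widehat h\ \text{local averaging}}\mathcal R_n(\widehat h)\asymp(\log n)^{-\alpha a},\tag{3.1}$$

$$\inf_{\widehat h\ \text{arbitrary}}\mathcal R_n(\widehat h)\asymp(\log n)^{-\alpha(a+1)}.\tag{3.2}$$

*If $X$ is Gaussian, then also*

$$\inf_{\widehat h\ \text{radial}}\mathcal R_n(\widehat h)\asymp(\log n)^{-\alpha(a-1)}.\tag{3.3}$$

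*The infima include estimators that know $\mu$. The three rates are attained by $\widehat h_2$, $\widehat h_3$ and $\widehat h_1$ respectively, with $g=\exp(-(\log n)^{1/4})$ and $r=A(\log n)^{-(a-1)/2}$, for any sufficiently large constant $A$.*

**Proof:** The lower bounds are Theorem 3.3. For the upper bounds, put

$$\delta_n(r)=\mu\{x:\varphi_x(r)<n^{-1/100}\}+n^{-1/20}$$

and apply Theorem 3.2. By the next lemma, its remainder is negligible against every power of $1/\log n$. □

**Lemma 3.1.** *Under (H1) and (H2), there is $A_0$ such that $\delta_n(r)\le Ce^{-c\sqrt{\log n}}$ whenever $r\ge A_0(\log n)^{-(a-1)/2}$.*

### 3.2. Upper bounds

The upper bounds need no condition on the eigenvalues. They replace the radius $r$ of the small ball theory by $r/\sqrt{\log n}$, and then by $r/\log n$.

**Theorem 3.2.** *Assume (H1). For $r>0$ and $0<g\le1/4$, put $\varepsilon_n=g^{\min(1,2\beta)}+g^{-2}\delta_n(r)$. Then*

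$$\mathcal R_n(\widehat h_1)\le C\big(r^{2\alpha}+\varepsilon_n\big),$$

$$\mathcal R_n(\widehat h_2)\le C\Big(\big(r/\sqrt{\log n}\big)^{2\alpha}+\varepsilon_n\Big),\qquad \mathcal R_n(\widehat h_3)\le C\Big(\big(r/\log n\big)^{2\alpha}+\varepsilon_n\Big),$$

*where $C$ depends only on $\alpha,\beta,B,L,R$ and $s_0$.*

**Proof:** Since $1-F^x\ge s_0$ on $[0,1]$,

$$|\widehat h^x-h^x|\le s_0^{-1}\big(|\widehat f^x-f^x|+B|\widehat F^x-F^x|\big).$$

The regression functions of the responses (2.1) are $\int R'(t)f^x(y-gt)\,dt$ and $\int R'(t)F^x(y-gt)\,dt$. They are $\alpha$-Hölder in $x$, with a constant depending only on $B$ and $L$. They differ from $f^x(y)$ and $F^x(y)$ by at most $Cg^\beta+B\mathbb 1_{\{y\le g\}}$. It remains to apply the following lemmas for each $y$ and to integrate. □

In these lemmas (H1) holds, the pairs $(X_i,T_i)$ are i.i.d. with $0\le T_i\le b$, and $m(x)=\mathbb E[T_1\mid X_1=x]\in[0,b]$ is $\alpha$-Hölder with constant $L'$. The constant $C$ depends only on $L'$.

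**Lemma 3.2.** *The average over the $\lceil\sqrt n\rceil$ nearest neighbors satisfies $\mathbb E\|\widehat m-m\|_\mu^2\le C(r^{2\alpha}+b^2\delta_n(r))$.*

**Lemma 3.3.** *The weights (2.3) give $\mathbb E\|\widehat m-m\|_\mu^2\le C(\sigma^{2\alpha}+b^2\delta_n(r))$.*

**Lemma 3.4.** *The iteration (2.4) gives $\mathbb E\|\widehat m-m\|_\mu^2\le C((\sigma^2/\log n)^\alpha+b^2\delta_n(r))$.*

### 3.3. Lower bounds

Assume (H1) and (H2), and take $(e_j)$ to be the eigenvectors of the covariance. Put

$$z_j(x)=\langle x-\mathbb EX,e_j\rangle/\sqrt{\lambda_j},\qquad Z_d(x)=(z_1(x),\dots,z_d(x)).$$

The map $Z_d$ is $\lambda_d^{-1/2}$-Lipschitz. Say that $x$ and $x'$ are *$d$-close* if $|Z_d(x)-Z_d(x')|\le2c_0\sqrt d$. A ball of radius $t\sqrt d$ in $\mathbb R^d$ has volume at most $(t\sqrt{2\pi e})^d$. By Lemma 5.1(c), we can therefore fix an absolute constant $c_0>0$ such that

$$\mathbb P(X\text{ is }d\text{-close to }x')\le e^{-2d}\qquad\text{for all }x'\in\mathcal E,\ d\ge1.\tag{3.4}$$

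**Theorem 3.3.** *Under (H1) and (H2), the lower bounds in (3.1) and (3.2) hold. If $X$ is Gaussian, so does the lower bound in (3.3).*

The proof, given in the Appendix, combines the next four lemmas.

**Lemma 3.5.** *Fix $\Lambda\ge1$. To each $\Lambda$-Lipschitz $\psi:\mathcal E\to[-1,1]$ there corresponds a law in $\mathcal H$ under which the distribution of $Y$ given $X=x$ is determined by the value $\psi(x)$. Every estimator $\widehat h$ yields an estimator $\widehat\psi$ such that, under each of these laws,*

$$\mathbb E\|\widehat\psi-\psi\|_\mu^2\le C\Lambda^{2\alpha}\mathcal R_n(\widehat h).\tag{3.5}$$

*For a local averaging estimator we also have*

$$\mathbb E\Big(\psi(X)-\sum_iW_i(X)\psi(X_i)\Big)^2\le C\Lambda^{2\alpha}\mathcal R_n(\widehat h).\tag{3.6}$$

**Lemma 3.6.** *For $d\ge2$ there is a random function $\psi:\mathcal E\to[0,1]$ with Lipschitz constant at most $Cd^{(a+1)/2}$ and the following property. For every $x$, the variable $\psi(x)$ has variance at least $c$ and is independent of the values of $\psi$ at the points that are not $d$-close to $x$.*

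**Lemma 3.7.** *For a local averaging estimator, put $\Gamma_d=1-\sum_iW_i(X)\mathbb 1_{\{X_i\text{ is }d\text{-close to }X\}}$. Then, for every $d\ge1$,*

$$\mathbb E\,\Gamma_d\le Cd^{\alpha a/2}\,\mathcal R_n(\widehat h)^{1/2}.$$

**Lemma 3.8.** *Let $X$ be Gaussian. There are constants $\eta,u_*>0$ such that, for each $u\in[u_*,\log n]$, some $\psi:\mathcal E\to[0,1]$ with Lipschitz constant at most $Cu^{(a-1)/2}$ satisfies the following with probability at least $1-C/u$:*

- *$\psi(X)=1$;*
- *for every $k$ with $u\le\log(n/k)\le(1+\eta)u$, the function $\psi$ vanishes at half or more of the $k$ nearest neighbors of $X$.*

## 4. APPLICATIONS

### 4.1. Examples and the choice of the semi-metric

Brownian motion in $L^2[0,1]$ satisfies (H1) and (H2) with $a=2$. So does every law with a bounded log-concave density with respect to Wiener measure. Indeed, the bound on the density controls both the second moment and the density of each linear functional. The covariance operator is thus comparable, from above and from below, with the Brownian one.

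This includes Brownian motion conditioned to stay in a band, and the laws with density proportional to $\exp(-\int_0^1V(x(t))\,dt)$ for a convex $V:\mathbb R\to\mathbb R^+$. Their scores are in general dependent.

For all these laws and $\alpha=1$, no semi-metric computed from the curves gives a $k$-NN or kernel estimator with nonnegative weights a risk of smaller order than $(\log n)^{-2}$. This covers derivatives and principal components. The estimator $\widehat h_3$ reaches $(\log n)^{-3}$.

Tuning that uses the responses, such as cross-validation, is covered only by the lower bound in (3.2). All these comparisons are asymptotic, and the numerical constants in Section 2 have not been optimized.

### 4.2. Heterogeneous data

The heterogeneous curves simulated in [3] come from a mixture of two populations. For mixtures of the laws studied here, the roughest population determines both optimal rates.

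**Corollary 4.1.** *Let $\mu=\sum_lp_l\mu_l$ be a finite mixture with $p_l>0$, where $\mu_l$ satisfies (H1) and (H2) with exponent $a_l$. If the estimators may use the mixture, then (3.1) and (3.2) hold with $a=\min_la_l$.*

**Proof:** For the lower bounds, draw the test curve $X$ from a component with $a_l=a$, and define $Z_d$ from that component. This costs a factor $p_l$ in the risk. The proofs use the sample curves only through (3.4), which holds for every $x'$.

For the upper bounds, give each curve $z$, including the target, the label $l$ with probability $p_l\,(d\mu_l/d\mu)(z)$, independently of the responses. Given the labels, group $l$ is a sample from $\mu_l$ with the same regression function. Its size is at least $p_ln/2$ except with exponentially small probability. Apply Lemma 3.1 and Lemma 3.3 or 3.4 within the group of the target, and average the regression estimator over the labels. By Jensen's inequality this does not increase the risk. In the case of Lemma 3.3, the averaged weights remain nonnegative with sum at most one. Conclude as in Theorem 3.2. □

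## 5. GENERAL TECHNICAL TOOLS

Log-concavity is preserved by linear maps, by convolution and by conditioning on a convex set (see [6]). We also use three published results.

**Lemma 5.1.** *Let $Z$ be a log-concave random vector in $\mathbb R^d$. The constant $C$ below is absolute.*

*(a) (Brascamp and Lieb ([5]).) If the law of $Z$ is multiplied by $\exp(-|z-w|^2/2s)$ and normalized, then every $\Lambda$-Lipschitz function has variance at most $s\Lambda^2$ under the new law.*

*(b) (Paouris ([22]); see [1] for the non-isotropic form.) If $Z$ is centered with covariance at most the identity, then $\mathbb P(|Z|>C(\mathbb E|Z|+t))\le e^{-t}$ for $t\ge1$.*

*(c) (The slicing theorem of Klartag and Lehec ([15]); see [6] for its functional form.) If the covariance of $Z$ is the identity, then its density is at most $C^d$.*

For a random vector $Z$ with law $\nu$ and an independent standard normal vector $\xi$, define

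$$M_su(Z)=\mathbb E\big[\,\mathbb E[u(Z)\mid Z+\sqrt s\,\xi]\ \big|\ Z\big].$$

This operator is self-adjoint on $L^2(\nu)$, with spectrum in $[0,1]$. Conditioning on such a noisy copy underlies the stochastic localization of Eldan ([10]).

**Theorem 5.1.** *Let $\nu$ be log-concave on $\mathbb R^d$ and let $s>0$. Let $\psi$ be bounded and $\Lambda$-Lipschitz, and let $\varsigma$ be its spectral measure for $M_s$. Then*

$$\langle\psi,-(\log M_s)\psi\rangle_{L^2(\nu)}=\int_{[0,1]}\log(1/\kappa)\,\varsigma(d\kappa)\le s\Lambda^2.$$

Lemma 5.1(a) gives this inequality with $1-\kappa$ in place of $\log(1/\kappa)$. Klartag and Putterman ([16]) proved that $s\mapsto\langle\psi,M_s\psi\rangle$ is log-convex, which bounds the mean of $\varsigma$ from below. We need to control the mass of $\varsigma$ at exponentially small $\kappa$. For this we combine their derivative formulas with the maximum principle of complex interpolation (see Rochberg ([24])).

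We now return to $\mathcal E$. Let $\widetilde X=(\langle X,e_j\rangle+\sigma\xi_j)_j$, where $(e_j)$ is an orthonormal basis.

**Lemma 5.2.** *Assume (H1), and let $m:\mathcal E\to[0,b]$ be $\alpha$-Hölder with constant $L'>0$.*

*(a) $\mathbb E\operatorname{Var}(m(X)\mid\widetilde X)\le4L'^2\sigma^{2\alpha}$.*

*(b) For each $t>0$ there is a function $v$ such that $\mathbb Ev(\widetilde X)^2\le e^tb^2$ and*

$$\mathbb E\big(m(X)-\mathbb E[v(\widetilde X)\mid X]\big)^2\le9L'^2(\sigma^2/t)^\alpha.$$

Let $\gamma$ be the law of $(\sigma\xi_j)_j$. By the Cameron–Martin formula, the law of $\widetilde X$ given $X=z$ has the $\gamma$-density

$$\ell_w(z)=\exp\Big\{\sigma^{-2}\Big(\sum_jw_j\langle z,e_j\rangle-\tfrac12\|z\|^2\Big)\Big\},$$

which we set to $0$ where the series diverges. Put

$$V=U\ell_{\widetilde X}(X),\qquad\omega=(\widetilde X,V),\qquad\mathcal C=\{z:\ell_{\widetilde X}(z)\ge V\}.$$

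Given $X=x$, for each $z$ we have almost surely

$$\log\ell_{\widetilde X}(z)-\log\ell_{\widetilde X}(x)=\frac{\xi(z-x)}\sigma-\frac{\|z-x\|^2}{2\sigma^2}.\tag{5.1}$$

Hence $I(x)=\{i:X_i\in\mathcal C\}$ almost surely.

**Lemma 5.3.** *(a) Given $\omega$, the law of $X$ is $\mu(\cdot\mid\mathcal C)$.*

*(b) For $\delta,\epsilon>0$, $\ \mathbb P(\varphi_X(r)\ge\delta,\ \mu(\mathcal C)\le\epsilon)\le2(n^{1/100}\epsilon/\delta)^{1/2}$.*

*(c) For $N\ge\lfloor\sqrt{n/2}\rfloor$, $\ \mathbb E\min\{1,2/(N\mu(\mathcal C))\}\le C\delta_n(r)$, with $C$ absolute.*

By (a), a target curve and one of its off-center neighbors are exchangeable. This is why the effect described in Lemma 3.8 disappears.

## APPENDIX

### Proofs of Section 5

**Proof of Theorem 5.1:** We show that, for $0<\theta<1$,

$$\int(1-\kappa^\theta)\,\varsigma(d\kappa)\le\theta s\Lambda^2.\tag{A.1}$$

Dividing by $\theta$ and applying Fatou's lemma as $\theta\to0$ then gives the theorem. In Steps 1 and 2, $\nu$ has compact support.

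*Step 1: a differential inequality.* For $\tau>0$, let $p_\tau$ be the density of $Z+\sqrt\tau\xi$. For bounded complex functions $u,v$, put

$$u_\tau(w)=\mathbb E[u(Z)\mid Z+\sqrt\tau\xi=w],\qquad q_\tau(u,v)=\int u_\tau\overline{v_\tau}\,p_\tau=\langle M_\tau u,v\rangle.$$

The functions $u_\tau$ and $\nabla\log p_\tau+w/\tau$ are bounded together with all their derivatives in $w$, locally uniformly in $\tau$. The density $p_\tau$ has Gaussian tails. This justifies the differentiations and integrations by parts below.

Write

$$\mathcal D=\tfrac12\Delta+\nabla\log p_\tau\cdot\nabla,\qquad\mathcal L=\Delta+\nabla\log p_\tau\cdot\nabla,\qquad\Psi=-\nabla^2\log p_\tau.$$

The matrix $\Psi$ is positive semidefinite by log-concavity. Both $p_\tau$ and $u_\tau p_\tau$ solve the heat equation. Therefore

$$\partial_\tau u_\tau=\mathcal Du_\tau,\qquad(\partial_\tau-\mathcal D)\nabla u_\tau=-\Psi\nabla u_\tau,\qquad\frac d{d\tau}\int H_\tau p_\tau=\int\big((\partial_\tau-\mathcal D)H_\tau\big)p_\tau.$$

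Taking $H_\tau=u_\tau\overline{v_\tau}$, and then $H_\tau=|\nabla u_\tau|^2$, gives

$$q_\tau'(u,v)=-\int\nabla u_\tau\cdot\nabla\overline{v_\tau}\,p_\tau=\int(\mathcal Lu_\tau)\overline{v_\tau}\,p_\tau,$$

$$q_\tau''(u,u)=\int\big(\|\nabla^2u_\tau\|_{HS}^2+2\langle\Psi\nabla u_\tau,\nabla u_\tau\rangle\big)p_\tau.$$

By the integrated Bochner formula, $\int|\mathcal Lu_\tau|^2p_\tau$ equals the last integral with $1$ in place of the factor $2$. Consequently

$$q_\tau''(u,u)+4\operatorname{Re}q_\tau'(u,v)+4q_\tau(v,v)\ge\int|\mathcal Lu_\tau+2v_\tau|^2p_\tau\ge0.\tag{A.2}$$

*Step 2: interpolation.* Let $\Pi$ be the orthogonal projection of $L^2(\nu)$ onto a finite-dimensional space of bounded functions containing $\psi$. On this space put $S=\Pi M_s\Pi+\epsilon\,\mathrm{Id}$, with $\epsilon>0$. For complex $\zeta$ with $0<\operatorname{Re}\zeta\le s$, define

$$u(\zeta)=S^{(\theta s-\zeta)/(2s)}\psi,\qquad J(\zeta)=q_{\operatorname{Re}\zeta}\big(u(\zeta),u(\zeta)\big).$$

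Since $u$ is entire, the Laplacian of $J$ is the left side of (A.2) with $u=u(\zeta)$ and $v=u'(\zeta)$. Thus $J$ is subharmonic in the strip.

We have $J(\zeta)\le\|u(\zeta)\|^2$. This bound is uniformly bounded on the strip and tends to $\langle\psi,S^\theta\psi\rangle$ as $\operatorname{Re}\zeta\to0$. On the line $\operatorname{Re}\zeta=s$,

$$J(\zeta)\le\langle Su(\zeta),u(\zeta)\rangle=\langle\psi,S^\theta\psi\rangle.$$

The maximum principle for bounded subharmonic functions on a strip, applied at $\zeta=\theta s$, yields $\langle\psi,M_{\theta s}\psi\rangle\le\langle\psi,S^\theta\psi\rangle$.

Let $\epsilon\to0$, and let $\Pi$ increase to the identity. Then $\Pi M_s\Pi\to M_s$ strongly, and their $\theta$-th powers converge strongly too. Hence

$$\langle\psi,M_{\theta s}\psi\rangle\le\langle\psi,M_s^\theta\psi\rangle.$$

By Lemma 5.1(a),

$$\|\psi\|^2-\langle\psi,M_{\theta s}\psi\rangle=\mathbb E\operatorname{Var}\big(\psi(Z)\mid Z+\sqrt{\theta s}\,\xi\big)\le\theta s\Lambda^2.$$

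This proves (A.1) for compact support.

*Step 3: general $\nu$.* Condition $\nu$ on a large ball whose complement has mass $\epsilon$. The joint law of $(Z,Z+\sqrt s\xi)$ changes by $\epsilon$ in total variation. The conditional law of the first coordinate given the second therefore changes by at most $2\epsilon$ on average. So the two stationary Markov chains with transition operators $M_s$ can be coupled for $j$ steps with failure probability at most $(2j+1)\epsilon$.

The $j$-th moment of $\varsigma$ is $\mathbb E\psi(Z^{(0)})\psi(Z^{(j)})$ for this chain. Thus all moments converge as $\epsilon\to0$. The spectral measures converge weakly on $[0,1]$, and (A.1) passes to the limit. □

**Proof of Lemma 5.2:** For $\varrho>0$, put $\Lambda=L'\varrho^{\alpha-1}$ and $\psi(x)=\inf_z\{m(z)+\Lambda\|x-z\|\}$. This function is $\Lambda$-Lipschitz, takes values in $[0,b]$, and satisfies $|m-\psi|\le L'\varrho^\alpha$. Let $Z$ be the projection of $X$ onto the first $d$ basis vectors. Then $\psi(Z)\to\psi(X)$ in $L^2$ as $d$ increases.

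For (a), take $\varrho=\sigma$. By Lemma 5.1(a), $\psi(Z)$ is within $\sigma\Lambda=L'\sigma^\alpha$ in $L^2$ of a function of $\widetilde X$. Use the triangle inequality and let $d$ increase.

For (b), take $\varrho=\sigma/\sqrt t$, and let $M=M_{\sigma^2}$ be the operator of $Z$. Put

$$u=M^{-1}\mathbb 1_{[e^{-t},1]}(M)\psi,\qquad v(\widetilde X)=\mathbb E[u(Z)\mid\widetilde X_1,\dots,\widetilde X_d].$$

Then $\mathbb Ev^2=\langle u,Mu\rangle\le e^tb^2$ and $\mathbb E[v\mid X]=Mu(Z)$. By Theorem 5.1,

$$\|\psi-Mu\|^2=\varsigma([0,e^{-t}))\le\sigma^2\Lambda^2/t=L'^2\varrho^{2\alpha}.$$

Choose $d$ so that $\|\psi(Z)-\psi(X)\|_{L^2}\le L'\varrho^\alpha$, and add the three errors. □

**Proof of Lemma 5.3:** The triple $(X,\widetilde X,V)$ has density $\mathbb 1_{\{0<v\le\ell_w(x)\}}$ with respect to $\mu(dx)\gamma(dw)\,dv$. This gives (a), and shows that $\omega$ has density $\mu(\mathcal C)$.

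Put $\bar\ell(w)=\int\ell_w\,d\mu$, so that $\int\bar\ell\,d\gamma=1$. For $t>0$,

$$\mathbb P\big(\mu(\mathcal C)\le\epsilon,\ V\le t\bar\ell(\widetilde X)\big)\le\epsilon t.$$

Restrict the integral defining $\bar\ell$ to the ball of radius $r$ around $x$. Jensen's inequality for the reciprocal and (5.1) give

$$\mathbb E\Big[\frac{\ell_{\widetilde X}(x)}{\bar\ell(\widetilde X)}\,\Big|\,X=x\Big]\le\frac1{\varphi_x(r)^2}\int_{\|z-x\|\le r}e^{\|z-x\|^2/\sigma^2}\mu(dz)\le\frac{n^{1/100}}{\varphi_x(r)}.$$

By Markov's inequality, the probability in (b) is at most $\epsilon t+n^{1/100}/(\delta t)$. Minimizing over $t$ proves (b).

For (c), take $\delta=n^{-1/100}$ and $\epsilon=n^{-1/4}$. The expectation is at most $\delta_n(r)+2n^{-0.115}+2n^{1/4}/N$. □

### Proof of Section 3.1

**Proof of Lemma 3.1:** We may assume that $X$ is centered and $n$ is large. Work in the closed span of the eigenvectors, with coordinates $x_j$, and fix $d\ge1$. Dividing the $j$-th coordinate of $X$ by $\sqrt{\max(\lambda_j,\lambda_d)}$ gives a vector with covariance at most the identity. By (H2), its mean squared norm is at most $Cd$. Lemma 5.1(b), applied to its finite sections, shows that

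$$\mathcal K=\Big\{x:\sum_jx_j^2/\max(\lambda_j,\lambda_d)\le C_1d\Big\}$$

has probability at least $1-e^{-\sqrt d}$.

Put $\varrho=\sqrt{C_1d\lambda_d}$. Each point of $\mathcal K$ is within $\varrho$ of the $d$-dimensional ellipsoid with semi-axes $\varrho\sqrt{\lambda_j/\lambda_d}\ge\varrho$. By comparison of volumes, this ellipsoid is covered by at most

$$\prod_{j\le d}3\sqrt{\lambda_j/\lambda_d}\le C^d(d^d/d!)^{a/2}\le e^{C_2d}$$

balls of radius $\varrho$. Thus $\mathcal K$ is covered by at most $e^{C_2d}$ sets of diameter at most $4\varrho$.

If $r\ge4\varrho$, any such set that contains a point with $\varphi_x(r)<n^{-1/100}$ has mass less than $n^{-1/100}$. Hence

$$\delta_n(r)\le e^{-\sqrt d}+e^{C_2d}n^{-1/100}+n^{-1/20}.$$

Take $d=\lfloor\log n/(200C_2)\rfloor$, for which $\varrho\asymp(\log n)^{-(a-1)/2}$. □

### Proofs of Section 3.2

**Proof of Lemma 3.2:** If $\varphi_x(r)\ge n^{-1/100}$, Chebyshev's inequality shows that the ball of radius $r$ around $x$ contains at least $\lceil\sqrt n\rceil$ observations, except with probability $Cn^{-0.99}$. When it does, the conditional bias is at most $L'r^\alpha$ and the conditional variance is at most $b^2/\sqrt n$. In all other cases the squared error is at most $b^2$. □

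In the next two proofs, $(X,\omega)$ is independent of the sample. We write

$$Qu(\omega)=\mathbb E[u(X)\mid\omega]=\int u\,d\mu(\cdot\mid\mathcal C),\qquad Q^*v(x)=\mathbb E[v(\omega)\mid X=x].$$

These operators are adjoint contractions. If $K$ is binomial with parameters $N$ and $p>0$, then $\mathbb E[1/(K+1)]\le1/(Np)$. It follows that

$$\mathbb E[1/K\mid K\ge1]\le\mathbb E[1/\max(K,1)]\le\min\{1,2/(Np)\}.\tag{A.3}$$

**Proof of Lemma 3.3:** Let $D(\omega)$ be the average of the $T_i$ with $X_i\in\mathcal C$, so that $\widehat m=Q^*D$. Given $\omega$ and the set of these indices, the corresponding $T_i$ are independent with mean $Qm(\omega)$. By (A.3) and Lemma 5.3(c), $\mathbb E(D-Qm)^2\le Cb^2\delta_n(r)$. Moreover,

$$\mathbb E\big(Qm(\omega)-m(X)\big)^2\le\mathbb E\operatorname{Var}(m(X)\mid\widetilde X)\le4L'^2\sigma^{2\alpha}.$$

Finally, $\mathbb E\|\widehat m-m\|_\mu^2\le\mathbb E(D(\omega)-m(X))^2$ by Jensen's inequality. □

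**Proof of Lemma 3.4:** Let $D_j(\omega)$ be the average of $\mathbb 1_G(X_i)(T_i-m_j(X_i))$ over the observations of batch $j$ with $X_i\in\mathcal C$. Put

$$v_j=\sum_{l<j}D_l,\qquad\Delta_j=\mathbb 1_G(m-m_j),\qquad\pi(\omega)=1-(1-\mu(\mathcal C))^N.$$

Then $u_j=Q^*v_j$. Let $\mathbb E_j$ denote expectation over batch $j$ alone. For fixed $\omega$, the batch meets $\mathcal C$ with probability $\pi$. Using (A.3), we get

$$\mathbb E_jD_j=\pi\,Q\Delta_j,\qquad\mathbb E_jD_j^2\le\pi\Big[(Q\Delta_j)^2+b^2\min\{1,2/(N\mu(\mathcal C))\}\Big].\tag{A.4}$$

Take $v$ from Lemma 5.2(b) with $t=(\log n)/100$, and put $v^\circ=v\,\mathbb 1_{\{\mu(\mathcal C)\ge1/N\}}$. For functions of $\omega$, write $\|w\|_\pi^2=\mathbb E_\omega[w^2/\pi]$. Since $\pi\ge1/2$ when $\mu(\mathcal C)\ge1/N$, we have $\|v^\circ\|_\pi^2\le2b^2n^{1/100}$. By (A.4) and Lemma 5.3(c),

$$\mathbb E_j\|v_{j+1}-v^\circ\|_\pi^2\le\|v_j-v^\circ\|_\pi^2+2\langle u_j-Q^*v^\circ,\Delta_j\rangle_\mu+\|\Delta_j\|_\mu^2+Cb^2\delta_n(r).$$

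As $m_j$ is the projection of $u_j$ onto $[0,b]$, we have $(u_j-m)(m-m_j)\le-(m-m_j)^2$. Also $|\Delta_j|\le b\mathbb 1_G$. Therefore

$$\langle u_j-Q^*v^\circ,\Delta_j\rangle_\mu\le-\|\Delta_j\|_\mu^2+\|m-Q^*v\|_\mu\|\Delta_j\|_\mu+b\zeta,$$

where $\zeta=\mathbb E[\mathbb 1_G(X)|v-v^\circ|\mid X_1,\dots,X_{n_0}]$. Insert this bound, use $2xy\le2x^2+y^2/2$, take expectations and sum over $j$:

$$\frac1{2N}\sum_{j\le N}\mathbb E\|\Delta_j\|_\mu^2\le\frac{2b^2n^{1/100}}N+2\|m-Q^*v\|_\mu^2+2b\,\mathbb E\zeta+Cb^2\delta_n(r).\tag{A.5}$$

Since $\mathbb P(x\in G)\le n_0\varphi_x(r)$, Lemma 5.3(b) with $\delta=n^{-1/5}$ gives

$$\mathbb P\big(X\in G,\ \mu(\mathcal C)<1/N\big)\le n_0n^{-1/5}+2(n^{0.21}/N)^{1/2}\le Cn^{-0.14}.$$

By the Cauchy–Schwarz inequality, $\mathbb E\zeta\le Cbn^{0.005-0.07}\le Cb\,\delta_n(r)$. The right side of (A.5) is thus at most $C((\sigma^2/\log n)^\alpha+b^2\delta_n(r))$.

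Finally, by convexity,

$$\mathbb E\|\widehat m-m\|_\mu^2\le\frac1N\sum_{j\le N}\mathbb E\|\Delta_j\|_\mu^2+b^2\,\mathbb P(X\notin G),$$

and $\mathbb P(X\notin G)=\mathbb E(1-\varphi_X(r))^{n_0}\le\delta_n(r)+\exp(-n^{1/100})\le C\delta_n(r)$. □

### Proofs of Section 3.3

**Proof of Lemma 3.5:** Let $\chi$ be the symmetric triangular density on $[1/3,2/3]$. Put

$$p(x)=p_0\big(2+\Lambda^{-\alpha}\psi(x)\big),\qquad h^x(y)=-\log(1-p(x))\,\chi(y)\quad(0\le y\le2),$$

and $h^x(y)=1$ for $y>2$. We have

$$|p(x)-p(x')|\le p_0\Lambda^{-\alpha}\min(2,\Lambda\|x-x'\|)\le2p_0\|x-x'\|^\alpha.$$

For a small $p_0>0$ depending only on $B$ and $L$, this law belongs to $\mathcal H$ and $1-p\ge e^{-B}$.

The estimator $\widehat p(x)=1-\exp\{-(\int_0^1\widehat h^x)_+\}$ satisfies $|\widehat p(x)-p(x)|\le\int_0^1|\widehat h^x-h^x|$. Taking $\widehat\psi=\Lambda^\alpha(\widehat p/p_0-2)$ gives (3.5).

Now consider local averaging. Since $g\le1/4$ and $Y_i\in[1/3,2/3]\cup[2,\infty)$,

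$$\widehat F^x(0)=0,\qquad\widehat F^x(1)=\sum_iW_i(x)\mathbb 1_{\{Y_i\le1\}}.$$

Let $\Phi(t)=\int_0^tds/\max(1-s,s_0)$. Then $\int_0^1\widehat h^x=\Phi(\widehat F^x(1))$ and $\int_0^1h^x=\Phi(p(x))$. Since $\Phi'\ge1$,

$$|\widehat F^x(1)-p(x)|\le\int_0^1|\widehat h^x-h^x|.$$

Jensen's inequality, given the covariates, yields

$$\mathbb E\Big(p(X)-\sum_iW_i(X)p(X_i)\Big)^2\le\mathcal R_n(\widehat h).$$

Apply this to $\psi$ and to the zero function. The triangle inequality gives (3.6). □

**Proof of Lemma 3.6:** The construction is inspired by padded random partitions (see Lee and Naor ([17])). Put $\varrho=c_0\sqrt d$. Let $\mathcal P$ be a homogeneous Poisson process in $\mathbb R^d$ with one expected point in a ball of radius $\varrho$. Define

$$\psi(x)=\min\Big\{1,\ \frac d\varrho\big(\varrho-\operatorname{dist}(Z_d(x),\mathcal P)\big)_+\Big\}.$$

Its Lipschitz constant is at most $d/(\varrho\sqrt{\lambda_d})\le Cd^{(a+1)/2}$. The value $\psi(x)$ depends only on the points of $\mathcal P$ within distance $\varrho$ of $Z_d(x)$, which gives the independence. The variance is bounded below because

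$$\mathbb P(\psi(x)=0)=e^{-1},\qquad\mathbb P(\psi(x)=1)=1-e^{-(1-1/d)^d}\ge1-e^{-1/4}.\qquad\square$$

**Proof of Lemma 3.7:** Let $\theta$ have the law $\mathcal N(0,\mathrm{Id}/d)$ on $\mathbb R^d$, conditioned on $|\theta|\le C_0$. The excluded event has probability at most $C_0^{-2}$. For $|z|>2c_0\sqrt d$,

$$\mathbb E[1-\cos(\theta\cdot z)]\ge1-e^{-2c_0^2}-2C_0^{-2}=:c_1,$$

and $c_1>0$ for a large absolute $C_0$.

Let $\phi$ be uniform on $[0,2\pi]$ and independent of $\theta$. Put $\psi(x)=\cos(\theta\cdot Z_d(x)+\phi)$, whose Lipschitz constant is at most $Cd^{a/2}$. Since the weights are nonnegative with sum at most one,

$$\mathbb E_{\theta,\phi}\Big[\psi(X)\Big(\psi(X)-\sum_iW_i\psi(X_i)\Big)\Big]=\frac12\Big(1-\sum_iW_i\,\mathbb E_\theta\cos\big(\theta\cdot(Z_d(X)-Z_d(X_i))\big)\Big)\ge\frac{c_1}2\Gamma_d.$$

Take expectations, and bound the left side by the Cauchy–Schwarz inequality and (3.6). □

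**Proof of Lemma 3.8:** For $t\ge1$, let $\mu_x(dx')$ be the probability proportional to $e^{-t\|x-x'\|^2/2}\mu(dx')$. Put $\mathbb Q(dx,dx')=\mu(dx)\mu_x(dx')$ and $\rho_j=t\lambda_j/(1+t\lambda_j)$. Write $z_j=z_j(x)$ and $z_j'=z_j(x')$. Under $\mu_x$, the $z_j'$ are independent with laws $\mathcal N(\rho_jz_j,1-\rho_j)$, and

$$\iota(x,x'):=\log\frac{d\mu_x}{d\mu}(x')=\frac12\sum_j\Big[\log(1+t\lambda_j)+\rho_jz_j^2-t\lambda_j(z_j-z_j')^2\Big].$$

Under $\mathbb Q$ the summands are independent, and $t\lambda_j(z_j-z_j')^2$ is $\rho_j(2-\rho_j)$ times a $\chi_1^2$ variable. Hence

$$I:=\mathbb E_{\mathbb Q}\iota=\frac12\sum_j\big[\log(1+t\lambda_j)-\rho_j(1-\rho_j)\big]\ge\frac12\sum_j\rho_j^2,\qquad\operatorname{Var}_{\mathbb Q}\iota\le9I.$$

Also $I\le\frac12\sum_j\log(1+t\lambda_j)$. By (H2), $I$ is continuous in $t$ and $I\asymp t^{1/a}$.

*The test function.* Put $d=\lceil t^{1/a}\rceil$ and $q(x)=(d^{-1}\sum_{d<j\le2d}z_j(x)^2)^{1/2}$. Under $\mathbb Q$, the $z_j'$ are independent centered normal variables with variances $1-\rho_j(1-\rho_j)$. For $d<j\le2d$ we have $t\lambda_j\asymp1$, so their standard deviations are at most $1-3c_2$ for a constant $c_2>0$.

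Let $\psi=0$ where $q\le1-2c_2$, let $\psi=1$ where $q\ge1-c_2$, and interpolate linearly in $q$. The Lipschitz constant of $\psi$ is at most $C(d\lambda_{2d})^{-1/2}\le CI^{(a-1)/2}$. Chebyshev's inequality and Gaussian concentration give

$$\mu(\psi<1)\le C/I,\qquad\mathbb Q(\psi(x')>0)\le e^{-c_2^2d/2}\le e^{-10\eta I},\tag{A.6}$$

for a constant $\eta\in(0,1/2]$. For large $u$, choose $t$ so that $u=(1+2\eta)I$. Then $(1+\eta)u\le(1+4\eta)I$.

*Counting neighbors.* The set $B_x=\{x':\iota(x,x')\ge(1-\eta)I\}$ is a ball centered at $x$, possibly empty. By the inequalities of Chebyshev and Markov, $\mu_x(|\iota-I|\le\eta I)\ge1/2$ for all $x$ outside a set of mass $C/I$. For these $x$,

$$n\mu(B_x)\ge\tfrac12ne^{-(1+\eta)I}=\tfrac12e^{\eta I}\,ne^{-u},\qquad ne^{-u}\ge1.$$

By Chebyshev's inequality for the binomial law, $B_X$ contains at least $ne^{-u}$ observations, except with probability $C/I$. It then contains the $k$ nearest neighbors for every $k$ under consideration.

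By (A.6), the expected number of observations in $B_X$ at which $\psi>0$ is at most

$$ne^{-(1-\eta)I}\,\mathbb Q(\psi(x')>0)\le ne^{-(1+9\eta)I}\le e^{-5\eta I}\,ne^{-(1+\eta)u}.$$

Except with probability $2e^{-5\eta I}$, this number is at most $\frac12ne^{-(1+\eta)u}\le k/2$. □

**Proof of Theorem 3.3:** Write $\mathcal R=\mathcal R_n(\widehat h)$, and first take $d=\lceil\log n\rceil$. By (3.4), with probability at least $1-1/n$, no $X_i$ is $d$-close to $X$.

*Arbitrary estimators.* Draw $\psi$ as in Lemma 3.6, independently of the covariates, and generate the responses as in Lemma 3.5. Given covariates in the event above, $\psi(X)$ is independent of the responses. Therefore $\mathbb E(\widehat\psi(X)-\psi(X))^2\ge c$. By (3.5), $\mathcal R\ge cd^{-\alpha(a+1)}$.

*Local averaging.* On the same event $\Gamma_d=1$. Lemma 3.7 gives $\mathcal R\ge cd^{-\alpha a}$.

*Radial estimators.* For Gaussian $X$, ties between distances have probability zero. Order the weights at $X$ by distance, and put

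$$\nu_k=k\big(W_{(k)}-W_{(k+1)}\big)\ge0,\qquad W_{(n+1)}=0.$$

Then $\sum_k\nu_k\le1$, and the weights are the combination, with coefficients $\nu_k$, of the uniform $k$-NN weights. On the event of Lemma 3.8,

$$\psi(X)-\sum_iW_i\psi(X_i)\ge\frac12\sum_{k:\ u\le\log(n/k)\le(1+\eta)u}\nu_k.$$

By (3.6), the expectation of the last sum is at most $C/u+Cu^{\alpha(a-1)/2}\mathcal R^{1/2}$. Add these bounds over $u=u_0(1+\eta)^l\le\log n$, $l\ge0$. Both series are geometric. For a sufficiently large constant $u_0\ge u_*$, we obtain

$$\mathbb E\sum_{k\le ne^{-u_0}}\nu_k\le\frac14+C(\log n)^{\alpha(a-1)/2}\mathcal R^{1/2}.$$

The remaining values of $k$ give each observation a total weight of at most $e^{u_0}/n$. Fix a constant $d_0$ with $e^{u_0-2d_0}\le1/4$. By (3.4),

$$\mathbb E\,\Gamma_{d_0}\ge\frac12-C(\log n)^{\alpha(a-1)/2}\mathcal R^{1/2}.$$

Lemma 3.7 bounds the left side by $C\mathcal R^{1/2}$. Hence $\mathcal R\ge c(\log n)^{-\alpha(a-1)}$. □
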